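# From Near-Total Forgetting to the 1/m Rate in Cyclic Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner makes $m$ cyclic passes through $T$ jointly realizable linear-regression tasks, fitting each exactly with the smallest parameter change. With unit normalization and unrestricted dimension, its worst-case average forgetting is known to have order $\min\{1,T^2/m\}$. The leading constant $1/(2\pi^4)$ is known when $m\to\infty$ before $T\to\infty$. We determine the worst case up to a factor $1+o(1)$ as $T\to\infty$, uniformly over all $m\ge1$. The answer is a function of $m/T^2$, given as the value of an explicit control problem. The known constant persists under joint growth if and only if $m/T^2\to\infty$, and we compute the first correction to it in the limiting curve. We also show that forgetting stays nearly total for $o(T^2)$ passes. For every $T\ge2$, $m\ge1$ and minimum task nullity $q\ge1$, its distance from one has order
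$$\min\{1,\;T^{-1/2}+(m/T^2)^{1/3}+(m/(Tq))^{1/2}\}.$$
Parallel results hold for the largest task residual. The exact upper bound comes from a positive commutator, and a singular integral operator supplies matching examples.

**Keywords:** Continual learning, cyclic projections, catastrophic forgetting, scaling limits, positive commutators

## 1 Introduction

A learner that fits compatible regression tasks one after another can finish a pass with almost the largest possible error on almost every task. Repeating the pass eventually removes this error. We ask how the worst-case error, normalized to be at most one, falls as the number $m$ of passes grows.

Evron et al. (2022, Section 4.2) gave $T$ tasks with forgetting $1-O(T^{-1/2})$ after one pass. Swartworth et al. (2023) proved the upper bound $O(T^2/m)$. Zhu (2026) obtained the sharp order $\min\{1,T\min(T,q)/m\}$, where $q$ is the smallest dimension of a task solution space. For unrestricted $q$, that paper also found the coefficient $1/(2\pi^4)$ of $T^2/m$ in an iterated limit, and it makes no claim about this constant under joint growth. When $m=O(T^2)$, its bounds say only that the unrestricted worst case has constant order. Yet this is the range in which forgetting descends from near one to near zero.

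We determine that descent. For unrestricted nullity and $T\to\infty$, the results are as follows, with $\Phi_{\rm av}$ defined in Section 3.

| Number of passes | Worst-case average forgetting |
|---|---|
| $1\le m\le\sqrt T$ | $1-\Theta(T^{-1/2})$ |
| $\sqrt T\le m\le T^2$ | $1-\Theta((m/T^2)^{1/3})$ |
| $m/T^2\to\tau\in(0,\infty)$ | $\Phi_{\rm av}(1/(8\pi^2\tau))+o(1)$ |
| $m/T^2\to\infty$ | $(1+o(1))\,T^2/(2\pi^4m)$ |

Theorem 1 gives the first two rows and their dependence on $q$. Theorems 2 and 3 give the last two.

The exact curve rests on one principle. Sort the components of the error by the fraction $e^{-u}$ of squared norm that survives until pass $m$. During that pass, the task subspaces can turn the component at level $u$ only within an energy budget proportional to $u$. Conversely, every motion within these budgets is asymptotically realized by a fixed family of tasks. The $m$ passes therefore reduce to a problem about one pass.

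**Related work.** We reuse several devices of Zhu (2026): the pairing of forward and adjoint energies, the delayed Fourier return, closed paths of subspaces, and damping proportional to frequency. That paper's exact analysis linearizes the subspaces at fixed $T$. When $m\asymp T^2$, the extremal subspaces turn through angles of order one, so a nonlinear limit is needed. Placing most tasks orthogonally to the final error is the idea of Evron et al. (2022).

Lemma 10 is a spectrally localized form of the commutator inequalities of Kato (1968) and Putnam (1970), proved by Kato's smoothness argument. Appendix B uses the classical singular integral model of hyponormal operators (Martin and Putinar 1989). Its hyperbolic kernel is familiar from the Howland–Kato problem (Herbst and Kriete 2018). Our contribution is to show that this theory governs cyclic forgetting. Instance-dependent Kaczmarz bounds (Yu and Diakonikolas 2026) and bounds for random task orders (Schliserman and Koren 2026) concern different quantities.

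## 2 Model and main result

We use the model of Zhu (2026). The data matrices $X_i$ have operator norm at most one, the tasks share a solution, and the initial error $x$ has norm at most one. Fitting task $i$ multiplies the error by the orthogonal projection $P_i$ onto $\ker X_i$. Put $Q_i=I-P_i$ and $A=P_T\cdots P_1$. The loss on task $i$ after $m$ passes is at most $\|Q_iA^mx\|^2$, with equality when $X_i$ has orthonormal rows. Define
$$
\mathcal F(T,m,q)=\sup\frac1T\sum_{i=1}^T\|Q_iA^mx\|^2,\qquad
\mathcal N(T,m,q)=\sup\max_i\|Q_iA^mx\|^2 .
$$
The suprema run over all finite real dimensions, all $\|x\|\le1$, and all families with $\min_i\operatorname{rank}P_i=q$. Their suprema over $q$ are $M_T(m)$ and $N_T(m)$.

We write $\asymp$ for equality up to absolute positive factors. Complex inner products are linear in the second argument.

**Theorem 1 (Distance from total forgetting).** *For all integers $T\ge2$ and $m,q\ge1$, with $p=\min(m,q)$,*
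$$
1-\mathcal F(T,m,q)\asymp\min\Big\{1,\Big(\frac m{T^2}\Big)^{1/3}+\Big(\frac m{Tp}\Big)^{1/2}\Big\},\tag{1}
$$
$$
1-\mathcal N(T,m,q)\asymp\min\Big\{1,\Big(\frac m{T^2}\Big)^{1/2}+\frac m{Tp}\Big\}.\tag{2}
$$

In particular, for unrestricted nullity, the first $\sqrt T$ passes improve the guaranteed gap $1-M_T(m)$ by at most a constant factor.

## 3 The exact unrestricted profile

A *control* is a pair of real square-integrable functions, $k(\theta,u)$ on $[0,1]\times(0,\infty)$ and $f_0(u)$ on $(0,\infty)$. Both must vanish for all large $u$ and satisfy
$$
\int_0^1k(\theta,u)^2\,d\theta\le u\quad\text{for a.e. }u,\qquad \int_0^\infty e^uf_0(u)^2\,du\le1.\tag{3}
$$
For $\lambda\ge0$, let $f(\theta)\in L^2(0,\infty)$ and $\eta(\theta)\in\mathbb R$ solve
$$
\eta'=\langle k(\theta),f\rangle,\qquad f'=-\lambda\eta\,k(\theta),\qquad \eta(0)=0,\quad f(0)=f_0.\tag{4}
$$
Taking suprema over controls, define
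$$
\Psi_{\rm av}(\lambda)=\sup\int_0^1\eta^2\,d\theta,\qquad \Psi_{\rm mx}(\lambda)=\sup\eta(1)^2,\qquad \Phi(\lambda)=\lambda\Psi(\lambda).
$$
A statement without a subscript applies to both versions. Throughout,
$$\lambda_T=\frac{T^2}{8\pi^2m}.$$

**Theorem 2 (Uniform asymptotics).** *As $T\to\infty$,*
$$
\sup_{m\ge1}\Big|\frac{M_T(m)}{\Phi_{\rm av}(\lambda_T)}-1\Big|\to0,\qquad
\sup_{m\ge1}\Big|\frac{N_T(m)}{\Phi_{\rm mx}(\lambda_T)}-1\Big|\to0.
$$
*For $\lambda\ge1$, one has $1-\Phi_{\rm av}(\lambda)\asymp\lambda^{-1/3}$ and $1-\Phi_{\rm mx}(\lambda)\asymp\lambda^{-1/2}$.*

**Theorem 3 (Departure from the iterated limit).** *Both functions $\Psi$ are positive, continuous and nonincreasing on $[0,\infty)$. As $\lambda\downarrow0$,*
$$
\Psi_{\rm av}(\lambda)=\frac4{\pi^2}-\Big(\frac4{\pi^4}+o(1)\Big)\lambda\log^2\frac1\lambda,\qquad
\Psi_{\rm mx}(\lambda)=1-\Big(\frac16+o(1)\Big)\lambda\log^2\frac1\lambda .
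$$

Theorem 3 is proved in Appendix A. It implies $\Psi(\lambda)<\Psi(0)$ for every $\lambda>0$. Consequently, along any sequence with $T\to\infty$, each of the limits
$$
\frac{mM_T(m)}{T^2}\to\frac1{2\pi^4},\qquad \frac{mN_T(m)}{T^2}\to\frac1{8\pi^2}
$$
holds if and only if $m/T^2\to\infty$.

*Proof of Theorem 2.* It suffices to treat sequences with $T\to\infty$ and $\lambda_T\to\lambda\in[0,\infty]$. For finite $\lambda$, Appendices B and C prove the lower and upper halves of
$$
M_T(m)/\lambda_T\to\Psi_{\rm av}(\lambda),\qquad N_T(m)/\lambda_T\to\Psi_{\rm mx}(\lambda).\tag{5}
$$
Continuity and positivity of $\Psi$ give the claim for these sequences. Passing to the limit in Theorem 1 along them gives the stated orders of $1-\Phi$. If $\lambda=\infty$, those orders show that $\Phi(\lambda_T)\to1$, while Theorem 1 shows that both worst cases tend to one. ∎

## 4 Upper bounds on forgetting

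Let $S_i=P_i\cdots P_1$, $S_0=I$, and $d_i(a)=(S_{i-1}-S_i)a\in\operatorname{ran}Q_i$. The energy lost in a pass is
$$
\mathcal E(a)=\|a\|^2-\|Aa\|^2=\sum_i\|d_i(a)\|^2,
$$
so $\sqrt{\mathcal E}$ is a seminorm. Since $S_ia\in\operatorname{ran}P_i$, Cauchy–Schwarz gives
$$
\|Q_ia\|^2\le i\,\mathcal E(a),\qquad \|Q_iAa\|^2\le(T-i)\,\mathcal E(a).\tag{6}
$$

Let $\mathcal E_*$ be the energy of the reversed product $A^*$. The first inequality in (6), applied to that product, yields
$$
|\langle(I-A)a,b\rangle|=\Big|\sum_i\langle d_i(a),Q_ib\rangle\Big|\le T\sqrt{\mathcal E(a)\mathcal E_*(b)}.
$$
Apply this to the pairs $(A^{j-l}a,A^{*l}b)$ for $0\le l\le j$, and sum. The energies telescope, giving
$$
|\langle(I-A)A^ja,b\rangle|\le\frac T{j+1}\sqrt{\|a\|^2-\|A^{j+1}a\|^2}\,\sqrt{\|b\|^2-\|A^{*(j+1)}b\|^2}.\tag{7}
$$
In particular,
$$
\|(I-A)A^j\|\le\frac T{j+1},\qquad \mathcal E(A^ja)\le\frac{2T}{j+1}\|a\|^2.\tag{8}
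$$

**Lemma 4 (The cost of forgetting one task).** *Let $\|x\|\le1$ and $y=A^mx$. Suppose that $\|y\|^2\ge1-\delta$ with $\delta\le1/16$, and that $\|P_iy\|\le1/4$ for $i=T-s$. Then*
$$m\le48\,sT\delta^2,\qquad m\le66\,sp\,\delta .$$

*Proof.* Write $z_j=A^jx$. By (6),
$$7/8\le\|Q_iy\|^2\le s\,\mathcal E(z_{m-1})\le s\delta.\tag{9}$$

For the first claim, note that $\|A^{*m}y\|\ge\langle A^{*m}y,x\rangle=\|y\|^2$. Hence $\|y\|^2-\|A^{*m}y\|^2\le\delta$, and (7) gives
$$|\langle z_j-z_{j+1},y\rangle|\le T\delta/(j+1)\qquad(j<m).$$
Put $L=m/(8T\delta)$, which is at most $m/7$ by (9). Every integer $j\in[m-L,m]$ satisfies $\langle z_j,y\rangle\ge11/16$, and therefore $\langle Q_iz_j,y\rangle\ge7/16$. By (6), $\mathcal E(z_{j-1})\ge1/(6s)$. There are more than $L$ such integers, and their energies sum to at most $\delta$. This proves the first claim.

For the second, put $Y_n=A^{*n}A^n$ and $c=1-16\delta\ge0$. Let $\Pi_n$ be the spectral projection of $Y_n$ for $(c,1]$. For $2\le n\le m$,
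$$\langle z_{m-n},(I-Y_n)z_{m-n}\rangle\le\delta,$$
so $a=\Pi_nz_{m-n}$ lies within $1/4$ of $z_{m-n}$. Thus $\|Q_iA^na\|\ge1/2$, and (6) gives $\langle a,(Y_{n-1}-Y_n)a\rangle\ge1/(4s)$. Since $Y_{n-1}\succeq Y_n$ and $\|a\|\le1$,
$$
\operatorname{tr}(Y_{n-1}-cI)_+\ge\operatorname{tr}\big(\Pi_n(Y_{n-1}-cI)\big)\ge\operatorname{tr}(Y_n-cI)_++\frac1{4s}.
$$
The rank of $Y_1$ is at most $q$, so $\operatorname{tr}(Y_1-cI)_+\le16q\delta$. Summing gives $m-1\le64sq\delta$. Together with (9), this yields both $m\le66sq\delta$ and $m\le66sm\delta$. ∎

## 5 A return with almost no loss

**Lemma 5.** *Let $T\ge8$, and take integers $1\le s\le T/4$ and $1\le n\le m$. There is a real instance in which at least $T-2s$ tasks have squared residual at least*
$$1-C\Big(\frac nT+\frac m{sn}\Big),$$
*where $C$ is absolute. Every nullity equals $2n$ if $n\ge2$, and equals one if $n=1$.*

*Proof.* On $W=\mathbb C^n$, let $U=\operatorname{diag}(e^{\mathrm i\omega_j})$ with $\omega_j=2\pi j/(8m)$ for $0\le j<n$. Put $v=n^{-1/2}(1,\dots,1)$. Fourier orthogonality gives
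$$\sum_{j=1}^m|\langle v,U^jv\rangle|^2\le8m/n.\tag{10}$$

*A loop that applies $U$.* Set $\ell=T-2s\ge4$, $\omega=\omega_{n-1}\le n/m$, $\gamma=4\omega/\ell^2$ and $\zeta=e^{2\pi\mathrm i/\ell}$. Each number $g_j=(1-\gamma)e^{\mathrm i\omega_j/\ell}$ satisfies
$$
|\operatorname{Im}g_j|\le\frac{\ell\gamma}4\le\cot(\pi/\ell)(1-\operatorname{Re}g_j),\qquad
1-\operatorname{Re}g_j\le\frac5{\ell^2}\le1-\operatorname{Re}\zeta .
$$
It is therefore a convex combination $\alpha_0+\alpha_+\zeta+\alpha_-\bar\zeta$. The unit vectors $(\sqrt{\alpha_0},\sqrt{\alpha_+}\zeta^{-l},\sqrt{\alpha_-}\zeta^l)$, $0\le l\le\ell$, form a closed loop with successive overlaps $g_j$. The direct sum over $j$ is a loop of $\ell$ projections. It acts on its base space as $\sigma U$, where
$$\sigma=(1-\gamma)^\ell,\qquad\sigma^{2m}\ge1-16n/T.$$

*The cycle.* Adjoin a unit vector $e\perp W$. The first $s$ tasks rotate $W$ in equal steps in the $(v,e)$ plane, until $v$ reaches $e$. The next $\ell$ tasks run the loop from this rotated space, using new directions orthogonal to $W$ and $e$. The last $s$ tasks undo the rotation.

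The middle $\ell$ subspaces are orthogonal to $v$. On $W$, the cycle acts as
$$A_W=\sigma BUB,\qquad B=(I-\beta vv^*)^{1/2},\qquad\beta=1-\cos^{2s}\frac\pi{2s}\le\frac{\pi^2}{4s}.$$

*The return.* We adapt Lemma 4 of Zhu (2026). Let $b_j=(B^2U^*)^jv$ and $c_j=\langle v,U^*b_{j-1}\rangle$. Then
$$
\epsilon:=1-\|b_m\|^2\ge\beta\sum_{j=1}^m|c_j|^2,\qquad U^mb_m=v-\beta\sum_{j=1}^mc_jU^jv .
$$
Pair the second identity with $v$ and use (10):
$$1-\epsilon/2\ge\|b_m\|\ge1-\sqrt{8\epsilon\beta m/n}.$$
Hence $\epsilon\le32\beta m/n$. Since $BA_W^{*m}v=\sigma^m\sqrt{1-\beta}\,b_m$, some unit $x\in W$ has
$$|\langle v,A_W^mx\rangle|^2\ge1-16n/T-\beta-32\beta m/n.$$
This bounds from below the squared residual of every middle task. Finally, regard the complex spaces as real. If $n=1$, the loop is constant and real lines suffice. ∎

## 6 All parameter regimes

We now prove Theorem 1, beginning with the lower bounds in (1) and (2).

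Suppose an instance has average loss $1-\delta$ with $\delta\le1/16$. Then $\|y\|^2\ge1-\delta$ and $\sum_i\|P_iy\|^2\le T\delta$. Fewer than $16T\delta$ indices have $\|P_iy\|>1/4$, so Lemma 4 applies with $s\le16T\delta$. It gives
$$m\le768\,T^2\delta^3,\qquad m\le1056\,Tp\,\delta^2.$$
If instead one task has loss $1-\delta$ with $\delta\le1/16$, apply the lemma to that task with $s\le T$. It gives $m\le48T^2\delta^2$ and $m\le66Tp\delta$. Both lower bounds follow.

For the upper bounds we may assume $T\ge8$, since otherwise the right sides are bounded below. Let
$$\rho=(m/T^2)^{1/3}+(m/(Tp))^{1/2}\ge T^{-1/2}.$$
For (1), only $\rho\le1/8$ needs proof. Use Lemma 5 with $s=\lceil\rho T\rceil$ and $n=\max\{1,\lfloor\min(p,s)/2\rfloor\}$. Each of $s/T$, $n/T$ and $m/(sn)$ is then $O(\rho)$.

For (2), take $s=\lfloor T/4\rfloor$ and $n=\max\{1,\lfloor\min(p,\sqrt m)/2\rfloor\}$. In both cases the nullity is at most $q$. Adjoining a space fixed by every projection makes it exactly $q$. ∎

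## 7 Regression realizations and scope

Every finite real projection family is a regression instance. Take $X_i$ with orthonormal rows spanning $\operatorname{ran}Q_i$, start at zero, and use the common solution $-x$.

Appendix B works in a complex Hilbert space, which does not enlarge $M_T(m)$ or $N_T(m)$. To see this, regard the space as real and replace $\operatorname{ran}P_i$ by the span of the $m$ iterates that task $i$ produces. The trajectory is unchanged, the residuals can only increase, and everything lies in a finite-dimensional space.

As in the earlier minimax results, a hard family may depend on the horizon $m$. It stays fixed during the run.

## 8 Discussion and conclusion

For unrestricted nullity and large $T$, Theorem 2 leaves no constant factor to gain at any horizon. Theorem 1 shows how slowly repetition begins to help. For $\delta$ between a large multiple of $T^{-1/2}$ and a small constant, guaranteeing average forgetting at most $1-\delta$ takes $\Theta(\delta^3T^2)$ passes.

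We have not found a closed form for $\Phi$, the leading constants in $1-\Phi(\lambda)$ as $\lambda\to\infty$, or the exact profile at a prescribed ratio $q/T$.

## A The control problem

### A.1 Paths and folding

A *path* is a function $f\in H^1([0,1];L^2(0,u_*))$, for some finite $u_*$, such that
$$r_f(\theta):=\|f(0)\|^2-\|f(\theta)\|^2\ge0.$$
With the convention $0/0=0$, its cost and weight are
$$
c_f(u)=\int_0^1\frac{(\partial_\theta f(\theta,u))^2}{r_f(\theta)}\,d\theta,\qquad w_f=\int e^uf(0,u)^2\,du .
$$

**Lemma 6.** *Let $\lambda>0$.*

1. *$\Phi_{\rm av}(\lambda)$ and $\Phi_{\rm mx}(\lambda)$ are the suprema of $\int r_f$ and $r_f(1)$ over paths with $w_f\le1$ and $c_f(u)\le\lambda u$.*
2. *$\Phi$ is nondecreasing and $\Psi$ is nonincreasing on $(0,\infty)$.*
3. *If $f(1)=f(0)$ and $c_f(u)\le4\lambda u$, then $\int r_f\le w_f\Phi_{\rm av}(\lambda)$ and $\max r_f\le w_f\Phi_{\rm mx}(\lambda)$.*

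*Proof.* System (4) conserves $\|f\|^2+\lambda\eta^2$. It therefore produces a path with $r_f=\lambda\eta^2$ and $c_f\le\lambda u$.

Conversely, given such a path, put $\eta=\sqrt{r_f/\lambda}$. Let $k=-f'/(\lambda\eta)$ where $\eta>0$, and $k=0$ elsewhere. Then (3) holds, and finite cost forces $f'=0$ almost everywhere on $\{\eta=0\}$. On each interval where $\eta>0$ we have $\eta'=\langle k,f\rangle$. This derivative is integrable on $[0,1]$, so (4) holds. This proves part 1.

Among paths with a common starting point, $r_f$ is concave in $f$. The cost is convex, because $a^2/b$ is jointly convex and nonincreasing in $b$. Mixing $f$ with the constant path gives $\Phi(t\lambda)\ge t\Phi(\lambda)$ for $0<t<1$. Monotonicity of $\Phi$ is immediate from part 1, so part 2 follows.

For part 3, fix $0<t<1$ and fold the closed path:
$$\tilde f(\theta)=(1-t)f(t\theta)+t\,f(1-(1-t)\theta).$$
Convexity gives $c_{\tilde f}\le t(1-t)c_f\le\lambda u$. Also $r_{\tilde f}(1)=r_f(t)$, and for $t=1/2$ concavity gives $\int r_{\tilde f}\ge\int r_f$. Multiplying a path by a nonzero constant preserves its cost, so part 1 applies. ∎

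### A.2 Proof of Theorem 3

Lemma 6 gives monotonicity and continuity on $(0,\infty)$. It remains to compute $\Psi(0)$ and the expansions. Positivity then follows because $\Phi$ is nondecreasing.

*An adjoint formula.* Let $(g,\chi)$ solve
$$g'=-\chi k,\qquad\chi'=\lambda\langle k,g\rangle-\omega,\qquad g(1)=0.$$
For the maximum, take $\omega=0$ and $\chi(1)=1$. For the average, take $\chi(1)=0$ and let $\omega$ range over the unit sphere of $L^2(0,1)$. Differentiating $\langle g,f\rangle+\chi\eta$ gives $\chi(1)\eta(1)+\int\omega\eta=\langle g(0),f_0\rangle$. Optimizing over $f_0$ yields
$$
\Psi(\lambda)=\sup_{k,\omega}\ \|\chi\|_2^2\int_0^\infty ue^{-u}\gamma(u)^2\,du,\qquad
\gamma(u)=\frac{\int_0^1\chi(\theta)k(\theta,u)\,d\theta}{\sqrt u\,\|\chi\|_2}\in[-1,1].\tag{11}
$$

The function $N=(\chi^2+\lambda\|g\|^2)^{1/2}$ satisfies $NN'=-\omega\chi$. For the maximum, $N=1$. For the average, $N(\theta)\le\int_\theta^1|\omega|$, and this integration operator has norm $2/\pi$. At $\lambda=0$, truncations of $k=\sqrt u\,\chi/\|\chi\|_2$ approach equality in (11). Thus
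$$\Psi_{\rm mx}(0)=1,\qquad\Psi_{\rm av}(0)=4/\pi^2,$$
and $\|\chi\|_2^2\le\Psi(0)$ for every $\lambda$.

*Lower expansions.* Put $L=\log(1/\lambda)$ and $\beta=\lambda L^2/2$. On $u\le L$, take $k=\kappa(\theta)\sqrt u$ with $\|\kappa\|_2=1$, and take $f_0$ proportional to $\sqrt u\,e^{-u}$ with weight one. Solving (4) gives
$$
\eta(\theta)^2=\big(1-(1+L)\lambda\big)\,\beta^{-1}\sin^2\Big(\sqrt\beta\int_0^\theta\kappa\Big).
$$
The choices $\kappa=1$ and $\kappa=\sqrt2\cos(\pi\theta/2)$ give, respectively,
$$\Psi_{\rm mx}\ge1-\beta/3-o(\beta),\qquad\Psi_{\rm av}\ge4/\pi^2-8\beta/\pi^4-o(\beta).$$

*Upper expansions.* Choose $k,\omega$ within $\beta^2$ of the supremum in (11). The lower expansions force $\|\chi\|_2^2\to\Psi(0)$ and $\int ue^{-u}(1-\gamma^2)=O(\beta)$. Hence
$$\int_0^{L-\log L}u(1-\gamma^2)\,du=O(L).$$
The part of $k(\cdot,u)$ orthogonal to $\chi$ has squared norm at most $u(1-\gamma^2)$. Since $g(\theta)=\int_\theta^1\chi k$, it follows that, uniformly in $\theta$,
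$$
\lambda\|g(\theta)\|^2\ge\beta\big(I_\chi(\theta)^2-o(1)\big),\qquad I_\chi(\theta)=\|\chi\|_2^{-1}\int_\theta^1\chi^2.\tag{12}
$$

For the maximum, $\chi^2\le1$ and $\|\chi\|_2\to1$, so $I_\chi\to1-\theta$ uniformly. Therefore
$$\|\chi\|_2^2=1-\lambda\int\|g\|^2\le1-\beta/3+o(\beta).$$

For the average, $\|N\|_2\le(2/\pi)\|N'\|_2$ gives
$$
\frac4{\pi^2}-\|\chi\|_2^2\ge\int_{\{N>0\}}\lambda\|g\|^2\Big(1+\frac{4\omega^2}{\pi^2N^2}\Big)\,d\theta.\tag{13}
$$
Write $s=\pi\theta/2$. The integration operator is compact and its top singular value is simple, so $|\omega|\to\sqrt2\sin s$ in $L^2$. Since $|\chi|\le N\le\int_\theta^1|\omega|$ and $\|\chi\|_2\to2/\pi$, both $|\chi|$ and $N$ tend to $(2\sqrt2/\pi)\cos s$ in $L^2$.

Apply (12) and Fatou's lemma along almost everywhere convergent subsequences. After division by $\beta$, the right side of (13) has lower limit at least
$$
\frac{128}{\pi^5}\int_0^{\pi/2}\Big(\int_s^{\pi/2}\cos^2t\,dt\Big)^2\sec^2s\,ds
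=\frac{128}{\pi^5}\int_0^{\pi/2}\sin^2s\cos^2s\,ds=\frac8{\pi^4}.
$$
The first equality uses two integrations by parts. Since $\Psi(\lambda)\le\|\chi\|_2^2+\beta^2$, both upper expansions follow. ∎

## B A singular integral construction for the matching lower bound

We prove the lower half of (5). Assume $T\to\infty$ and $\lambda_T\to\lambda<\infty$, so that $T^2=O(m)$.

### B.1 The generator

Fix a control. Averaging $k$ over a fine partition in $\theta$ preserves (3) and changes $\eta$ arbitrarily little. We may thus assume that $k$ is a step function of $\theta$, with finitely many values $k_l$, each a bounded function of $u$.

Let $\mathcal S$ be the bounded set where some $k_l$ is nonzero, and put $\mathcal K=L^2(\mathcal S;\mathbb C)$. Restricting $f_0$ to $\mathcal S$ does not change $\eta$. Implied constants may depend on the control and on $\sup\lambda_T$.

Let $X$ be multiplication by $e^{-u}$. Define a finite-rank operator $E\succeq0$ and an operator $K$ by
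$$
E(u,u')=\frac1{2\pi^2}\int_0^1k(\theta,u)k(\theta,u')\,d\theta,\qquad
(Ka)(u)=\mathrm{p.v.}\!\int\frac{E(u,u')\,a(u')}{2\sinh((u'-u)/2)}\,du'.
$$
Convolution with $\mathrm{p.v.}\,1/(2\sinh(u/2))$ has Fourier multiplier $-\mathrm i\pi\tanh(\pi\xi)$, of modulus at most $\pi$. Therefore $K=\mathrm i\Xi$ with $\Xi$ bounded and self-adjoint, and (3) gives
$$\pm2\pi\Xi\preceq-\log X.\tag{14}$$

Put $H=X^{1/2}KX^{-1/2}$. Comparing kernels shows that $H+H^*=E$. Hence
$$
H=\tfrac12E+\mathrm i\Omega,\qquad \Omega=\tfrac12\big(X^{1/2}\Xi X^{-1/2}+X^{-1/2}\Xi X^{1/2}\big).
$$
For an operator $B$, write $B[t]=e^{-tK}Be^{tK}$.

**Lemma 7.** *As $t\to\infty$, the following limits hold strongly:*
$$
X[t]\to X_\infty,\qquad (X^{-1/2}|\Omega|X^{1/2})[t]\to|\Xi|,\qquad Z[t]\to0\quad(Z\text{ compact}).
$$
*The operator $X_\infty$ commutes with $\Xi$, and $X_\infty e^{2\pi|\Xi|}\preceq I$.*

*Proof.* The derivative of $X[t]$ is $(X^{1/2}EX^{1/2})[t]\succeq0$, and $X[t]\preceq I$. Thus $X[t]$ increases to an invertible limit. This limit is invariant under conjugation by $e^{tK}$, so it commutes with $\Xi$.

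Continuous functions preserve bounded strong convergence of self-adjoint operators. Hence (14) passes to $X_\infty$ and gives the final inequality. Likewise $\Omega[t]\to\Xi$, which gives the second limit.

Integrating the derivative of $X[t]$ shows that $t\mapsto\langle X^{1/2}k_l,e^{tK}a\rangle$ is square integrable for every $a$. It is Lipschitz, so it tends to zero. For every integer $j\ge0$, it follows that
$$\langle X^{j+1/2}k_l,e^{tK}a\rangle=\langle X^{1/2}k_l,e^{tK}X[t]^ja\rangle\to0.$$
The vectors $X^{j+1/2}k_l$ span a dense subspace, by the Weierstrass theorem. So $e^{tK}\to0$ weakly, which proves the third limit. ∎

### B.2 An exact cycle of projections

Let $R(\theta)$ be the unitary propagator on $\mathcal K\oplus\mathbb C$ of
$$f'=-\sqrt{\lambda_T}\,b\,k,\qquad b'=\sqrt{\lambda_T}\,\langle k,f\rangle.$$
Set
$$
\theta_i=\frac{2\min(i,T-i)}T,\quad R_i=R(\theta_i),\quad D=\frac{|\Omega|}{m\sin(2\pi/T)},\quad \zeta=e^{2\pi\mathrm i\operatorname{sgn}(\Omega)/T}.
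$$
Since $\|D\|=O(1/T)$, for large $T$ the maps
$$
J_ia=\Big(R_i^*\big((I-D)^{1/2}a,0\big),\ \zeta^iD^{1/2}a\Big)
$$
are isometries into $(\mathcal K\oplus\mathbb C)\oplus\mathcal K$, with $J_T=J_0$. Take $P_i=J_iJ_i^*$. In the coordinates given by $J_0$, one pass is $G=G_T\cdots G_1$, where $G_i=J_i^*J_{i-1}$.

**Lemma 8.** *For large $T$ the operator $G$ is invertible, and $\limsup\|G^{-m}f_0\|\le1$.*

*Proof.* Write the compression of $R_iR_{i-1}^*$ to $\mathcal K$ as $I-E_i/m$. The generator of $R$ is off-diagonal, and its integrated norm over one step is $O(m^{-1/2})$. Thus $E_i=O(1)$, and $E_i$ acts within the span of the $k_l$.

Except at boundedly many indices, the step is a plane rotation through the angle $2\sqrt{\lambda_T}\|k(\theta_i)\|/T$. At those steps,
$$E_i=\frac{k(\theta_i)k(\theta_i)^*}{4\pi^2}+O(1/m).$$
Hence $\sum_iE_i=TE/2+O(1)$. Direct multiplication gives
$$
G_i=I-\frac1m\Big(\mathrm i\Omega+\tan(\pi/T)|\Omega|+(I-D)^{1/2}E_i(I-D)^{1/2}\Big).
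$$

Below, $Z$ denotes a uniformly bounded element of the fixed finite-dimensional space spanned by the operators $ab^*$ with $a,b\in\{k_l,\Omega k_l,|\Omega|k_l\}_l$. It may change between formulas. Then
$$
G_i=I-\frac{\mathrm i\Omega+E_i}m-\frac{\pi|\Omega|+Z}{mT}+O\Big(\frac1{mT^2}\Big).
$$
Put $h=m/T$, so that $h^{-1}=O(1/T)$ and $h^{-2}=O(1/m)$. Expand the product to second order. Every quadratic term containing an $E_i$ lies in the space just described, so
$$
G=I-\frac Hh+\frac{H^2}{2h^2}-\frac{\pi|\Omega|+Z}m+O\Big(\frac1{mT}\Big).
$$
Consequently $G$ is invertible, and
$$
X^{-1/2}G^{-1}X^{1/2}=e^{K/h}(I+B_T/m),\qquad B_T=X^{-1/2}(\pi|\Omega|+Z)X^{1/2}+O(1/T).
$$

Let $a=X^{-1/2}f_0$, which has norm at most one by (3). Taking the $m$th power gives
$$
G^{-m}f_0=X^{1/2}e^{TK}b_T,\qquad b_T=\Big(I+\frac{B_T[(m-1)/h]}m\Big)\cdots\Big(I+\frac{B_T[0]}m\Big)a.
$$
Compare this with $a_j=(I+\pi|\Xi|/m)^ja$. Telescoping yields
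$$
\|b_T-a_m\|\le\frac Cm\sum_{j<m}\big\|(B_T[j/h]-\pi|\Xi|)a_j\big\|.
$$
The vectors $a_j$ lie within $O(1/m)$ of the compact curve $\{e^{\pi t|\Xi|}a:0\le t\le1\}$. By Lemma 7, the summands with $j\ge m/\sqrt T$ tend to zero uniformly. The other indices contribute $O(T^{-1/2})$ to the bound. Thus $b_T\to e^{\pi|\Xi|}a$, and
$$\|G^{-m}f_0\|^2=\langle b_T,X[T]b_T\rangle\to\langle a,X_\infty e^{2\pi|\Xi|}a\rangle\le1.\qquad∎$$

Start from $x=J_0G^{-m}f_0$. After $m$ passes the error is exactly $J_0f_0$. The unit vector $(R_i^*(0,1),0)$ is orthogonal to $\operatorname{ran}P_i$. By continuous dependence in (4), its inner product with $J_0f_0$ is
$$\sqrt{\lambda_T}\,\big(\eta(\theta_i)+o(1)\big),$$
uniformly in $i$. The average loss is therefore at least $\lambda_T(\int\eta^2-o(1))$, and the maximum loss is at least $\lambda_T(\eta(1)^2-o(1))$.

Divide $x$ by $\max(1,\|x\|)$, apply the reduction of Section 7, and take the supremum over controls. This proves the lower half of (5).

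## C Positive commutators and the exact upper bound

Take any sequence of instances with $T\to\infty$ and $\lambda_T\to\lambda<\infty$. Pass to a subsequence along which the loss divided by $\lambda_T$ tends to its upper limit. Complexify the spaces, and take all further limits along a free ultrafilter.

Bounded sequences of vectors, modulo those whose norms tend to zero, form a Hilbert space $\mathcal H$. Square brackets now denote equivalence classes. With $h=m/T$, put
$$z(t)=[A^{m+\lfloor th\rfloor}x]\qquad(t\in\mathbb R).$$

### C.1 A frequency model

**Lemma 9.** *There are a measure $\mu$ on $\mathbb R$ of mass at most one and a contraction $V:L^2(\mu)\to\mathcal H$ such that*
$$Ve^{-\mathrm it\Xi}\mathbf 1=z(t),\qquad\|e^{\pm\pi\Xi}V^*\|\le1,$$
*where $\Xi$ is multiplication by the variable $\xi$.*

*Proof.* On $\bigoplus_i\operatorname{ran}P_i$, define $(\tilde Aa)_i=P_ia_{i-1}$, with indices modulo $T$. This is a compression of the cyclic shift, so its numerical range lies in the convex hull of the $T$th roots of unity. For $\tilde H=m(I-\tilde A)$, it follows that
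$$|\operatorname{Im}\langle a,\tilde Ha\rangle|\le(T/\pi)\operatorname{Re}\langle a,\tilde Ha\rangle.$$
Therefore
$$\|e^{-w\tilde H}\|\le1\qquad\text{when }|\operatorname{Im}w|\le(\pi/T)\operatorname{Re}w.\tag{15}$$
Put $\Lambda a=T^{-1/2}(S_1a,\dots,S_Ta)$. By (15) and Cauchy's estimates,
$$\tilde z(w)=[e^{-(T+w)\tilde H}\Lambda x]$$
is bounded and holomorphic on the strip $|\operatorname{Im}w|<\pi$, with values in the corresponding limit space.

*Comparison with $z$.* The entries of $\sqrt T\tilde A^n\Lambda x$ are the iterates after $n+1,\dots,n+T$ single fits. In particular, $\tilde A^{jT}\Lambda x=\Lambda A^jx$. By (8),
$$\|(\tilde A^n-\tilde A^{n'})\Lambda x\|\le2(T+|n-n'|)/m\qquad(n,n'\ge mT/2).$$
For real $t$, the operator $e^{-(T+t)\tilde H}$ is the mean of $\tilde A^n$ over a Poisson variable $n$ of mean $m(T+t)$. Its standard deviation is $O(\sqrt{mT})=o(m)$, and the probability of $n<mT/2$ tends to zero. Thus $\tilde z(t)=[\Lambda A^{m+\lfloor th\rfloor}x]$.

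Since $0\le\|a\|^2-\|\Lambda a\|^2\le\mathcal E(a)$, estimate (8) shows that $z$ and $\tilde z$ have the same Gram kernel on $\mathbb R$. We identify their closed spans.

*The measure.* Let $a_T(s)=T^{-1/4}1_{[0,\sqrt T]}(s)e^{-s\tilde H}\Lambda x$. By Plancherel, there is a measure $\mu_T$ of mass at most one such that
$$
\int\Big\|\int\varphi(t)a_T(s+t)\,dt\Big\|^2ds=\int|\hat\varphi|^2\,d\mu_T,\qquad\hat\varphi(\xi)=\int\varphi(t)e^{-\mathrm it\xi}\,dt.
$$
Let $\mu$ be the vague limit of these measures.

Fix $|b|<\pi$ and a continuous $\varphi$ supported in $[-R,R]$. For large $T$, the operator $e^{-(T-s+\mathrm ib)\tilde H}$ is a contraction for every $s\in[R,\sqrt T-R]$. Apply it to the inner integral and integrate over these $s$. Since $\hat\varphi$ vanishes at infinity, the limit gives
$$\Big\|\int\varphi(t)\tilde z(t+\mathrm ib)\,dt\Big\|\le\|\hat\varphi\|_{L^2(\mu)}.$$
Approximating point masses produces contractions $V_b$ with $V_be^{-\mathrm it\xi}=\tilde z(t+\mathrm ib)$.

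When $\hat\varphi\in C_c^\infty$, the function $\varphi$ is entire and decays rapidly on strips. A contour shift then gives $V_b\hat\varphi=V_0(e^{b\xi}\hat\varphi)$. Hence $\|e^{b\Xi}V_0^*\|\le1$. Take $V=V_0$ and let $b\to\pm\pi$, using Fatou's lemma. ∎

### C.2 The energy budget at each level

Put $Y=V^*V$. Lemma 9 makes $\Xi^jV^*$ bounded for every $j$. Thus $C=\mathrm i(Y\Xi-\Xi Y)$ extends to a bounded operator, and
$$\langle a,Ca\rangle=-\frac d{dt}\Big|_{t=0}\|Ve^{-\mathrm it\Xi}a\|^2.$$

For a trigonometric polynomial $a=\sum_lc_le^{-\mathrm it_l\xi}$, put $a^{(T)}=\sum_lc_lA^{m+\lfloor t_lh\rfloor}x$. We claim that
$$\lim h\,\mathcal E(a^{(T)})=\langle a,Ca\rangle.\tag{16}$$
Splitting the power of $A$ into two halves in (8) gives $\mathcal E((I-A)A^ja^{(T)})=O(h^{-3})$ for $j\ge0$. Therefore
$$\sqrt{h\mathcal E(A^ja^{(T)})}=\sqrt{h\mathcal E(a^{(T)})}+O(j/h),$$
and the first term on the right is bounded. Summing the energies over $0\le j<th$ gives
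$$\|Va\|^2-\|Ve^{-\mathrm it\Xi}a\|^2=t\lim h\mathcal E(a^{(T)})+O(t^2)\qquad(t\downarrow0).$$
This proves (16). By density, $C\succeq0$.

**Lemma 10.** *Let $0\le u_1<u_2<\infty$, and let $\Pi$ be the spectral projection of $Y$ for $(e^{-u_2},e^{-u_1}]$. Then*
$$\|\Pi C\Pi\|\le\frac{u_2}{2\pi^2}\big(e^{-u_1}-e^{-u_2}\big).$$

*Proof.* A unit vector $a\in\operatorname{ran}\Pi$ equals $V^*(VY^{-1}a)$, and $\|VY^{-1}a\|^2\le e^{u_2}$. Lemma 9 gives $\|e^{\pm\pi\Xi}a\|^2\le e^{u_2}$. By Jensen's inequality,
$$|\langle a,\Xi a\rangle|\le R:=u_2/(2\pi).$$
The compressions to $\operatorname{ran}\Pi$ therefore satisfy $\|\Xi_0\|\le R$ and $C_0=\mathrm i(Y_0\Xi_0-\Xi_0Y_0)$.

Let $g(t)=C_0^{1/2}e^{-\mathrm it\Xi_0}a$. Its squared norm is minus the derivative of $\langle e^{-\mathrm it\Xi_0}a,Y_0e^{-\mathrm it\Xi_0}a\rangle$. Hence $\int_{\mathbb R}\|g\|^2\le e^{-u_1}-e^{-u_2}$. The Fourier transform of $g$ is supported in $[-R,R]$, so Cauchy–Schwarz gives $\|g(0)\|^2\le(R/\pi)\int\|g\|^2$. ∎

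Below, $\Pi_j$ is the spectral projection of $Y$ for $(e^{-j\epsilon},e^{-(j-1)\epsilon}]$.

### C.3 The case $\lambda=0$

The quadratic form of $C$ vanishes on $\ker Y$. Cauchy–Schwarz thus gives $\langle\mathbf1,C\mathbf1\rangle\le\sum_j\|\Pi_jC\Pi_j\|$. Apply Lemma 10 and let $\epsilon\to0$. Since $\int_0^\infty ue^{-u}\,du=1$, equation (16) gives, for $y=A^mx$,
$$T\mathcal E(y)\le(4+o(1))\lambda_T.$$

The sequence $v_i=y-S_iy-(i/T)(I-A)y$ vanishes at $i=0$ and $i=T$. Its squared increments sum to at most $\mathcal E(y)$. The discrete Dirichlet inequalities give
$$
\max_i\|v_i\|^2\le\frac{T\mathcal E(y)}4,\qquad\frac1T\sum_i\|v_i\|^2\le\frac{\mathcal E(y)}{4T\sin^2(\pi/(2T))}.
$$
Finally, $\|Q_iy\|\le\|v_i\|+T/m$ and $T/m=o(\sqrt{\lambda_T})$. This proves the upper half of (5), with the constants $1$ and $4/\pi^2$.

### C.4 The case $\lambda>0$

Let $S(\theta)$ be the contraction on $\mathcal H$ induced by $S_{\lfloor\theta T\rfloor}$, and put $\gamma_a(\theta)=S(\theta)Va$. We claim that these curves belong to $H^1$ and satisfy, for all $a,b\in L^2(\mu)$,
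$$
\gamma_a(0)=\gamma_a(1)=Va,\qquad\int_0^1\|\gamma_a'\|^2\le8\pi^2\lambda\langle a,Ca\rangle,\qquad\langle\gamma_a',\gamma_b\rangle=0\ \text{a.e.}\tag{17}
$$
By density it suffices to treat trigonometric polynomials. The first identity follows from (8).

Define the nondecreasing function
$$\nu_a(\theta)=\lim T\sum_{i\le\theta T}\|d_i(a^{(T)})\|^2.$$
By (16), $\nu_a(1)=8\pi^2\lambda\langle a,Ca\rangle$. For increments over $[\theta,\theta+t]$, Cauchy–Schwarz gives
$$
\|\Delta\gamma_a\|^2\le t\,\Delta\nu_a,\qquad|\langle\Delta\gamma_a,\gamma_b(\theta)\rangle|\le t\sqrt{\Delta\nu_a\,\Delta\nu_b}.
$$
The second estimate uses $d_i(a^{(T)})\perp S_ib^{(T)}$. The first estimate proves the $H^1$ bound. The second proves the orthogonality, since $\nu_a$ is continuous outside a countable set.

Fix $u_*>0$ and an integer $J$, and set $\epsilon=u_*/J$. The vectors $y_j=V\Pi_j\mathbf1$, $1\le j\le J$, are orthogonal. Writing $\bar y$ for their sum, we have
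$$\|z(0)-\bar y\|\le e^{-u_*/2},\qquad\sum_je^{(j-1)\epsilon}\|y_j\|^2\le1.\tag{18}$$
Omit the zero vectors and put $e_j(\theta)=S(\theta)y_j/\|y_j\|$. By (17), these vectors are orthonormal for every $\theta$. Since $\|y_j\|^2\ge e^{-j\epsilon}\|\Pi_j\mathbf1\|^2$, Lemma 10 gives
$$\int_0^1\|e_j'\|^2\le4\lambda j\epsilon_1^2,\qquad\epsilon_1:=\sqrt{\epsilon(e^\epsilon-1)}=\epsilon+O(\epsilon^2).$$

Define $f_j(\theta)=\operatorname{Re}\langle\bar y,e_j(\theta)\rangle$ and
$$r(\theta)=\Big\|\bar y-\sum_jf_j(\theta)e_j(\theta)\Big\|^2=\sum_jf_j(0)^2-\sum_jf_j(\theta)^2.$$
The orthogonality in (17) gives $(f_j')^2\le r\|e_j'\|^2$.

Now let $f(\theta,u)=f_j(\theta)/\sqrt{\epsilon_1}$ for $j\epsilon_1\le u<(j+1)\epsilon_1$, and let it vanish elsewhere. This is a closed path with $r_f=r$ and $c_f(u)\le4\lambda u$. By (18), its weight is at most $1+O_{u_*}(\epsilon)$. Lemma 6 gives
$$
\int r\le(1+O_{u_*}(\epsilon))\Phi_{\rm av}(\lambda),\qquad\max r\le(1+O_{u_*}(\epsilon))\Phi_{\rm mx}(\lambda).\tag{19}
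$$

It remains to compare $r$ with the actual residuals. Choose bounded representatives $e_{j,T}$ of $e_j(0)$. Since $S_ie_{j,T}\in\operatorname{ran}P_i$,
$$\|Q_iA^mx\|\le\Big\|A^mx-\sum_jf_j(i/T)\,S_ie_{j,T}\Big\|.$$
The right sides are asymptotically equicontinuous in $\theta=i/T$. Indeed, $T\mathcal E(a^{(T)})=O(1)$ gives this property for the curves $S_ia^{(T)}$, and it passes to $S_ie_{j,T}$ by density and contractivity. The right sides therefore converge uniformly along the ultrafilter. By (18), their limit is at most $\sqrt{r(\theta)}+e^{-u_*/2}$.

Apply (19), let $J\to\infty$, and then let $u_*\to\infty$. This completes the proof of (5). ∎
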